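\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hG}{\widehat G}

\title{Online Autoregression on Many Long Time Series:\\
Near-Optimal Regret in Polylogarithmic Amortized Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A global forecasting model is trained on many time series that may have little in
common. For an autoregressive model of order $p$, this appears to force a choice.
Stochastic gradient methods use $O(p)$ memory and $O(p)$ time per observation, but
their rates depend on gradient variance and conditioning. Second-order methods have
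regret $O(p\log T)$ over $T$ observations, but cost $O(p^2)$. We show that the choice
is unnecessary. We give a deterministic forecaster for any number of arbitrary bounded
scalar series that arrive one after another and supply at least $p$ examples each. It
attains the square-loss regret bound of the Vovk--Azoury--Warmuth forecaster, whose
leading term is minimax optimal, up to a factor $1+\epsilon$. For fixed $\epsilon$ and
ridge parameter, it uses $\operatorname{polylog}(pT)$ amortized operations of exact
real arithmetic per observation and $p\operatorname{polylog}(pT)$ words of memory. The
time per observation is thus exponentially smaller in $p$ than that of one stochastic
gradient. This cannot be achieved by tracking the least-squares solution: we prove
that fitting the model in one pass, even to an additive error larger than our regret,
takes $\Omega(p^2)$ bits.
\end{abstract}

\section{Introduction}

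Forecasting systems for traffic, electricity or retail demand often fit a single model
to a large collection of time series \cite{montero}. These series are heterogeneous:
they differ in scale, in period and in noise. Lu et al.\ \cite{lu} asked what this
heterogeneity costs in training. They showed that it can slow down stochastic gradient
optimizers already for the autoregressive model AR($p$), and they reduced the gradient
variance by stratified sampling. Their rate improves to the extent that the strata are
homogeneous.

Second-order online methods need no homogeneity. On any $T$ bounded observations, the
Vovk--Azoury--Warmuth (VAW) forecaster \cite{vovk,azoury} loses at most $O(p\log T)$
more than the best ridge-regularized AR($p$) model in hindsight. Its drawback is that
it maintains a $p\times p$ Gram matrix. For one series, consecutive windows are shifts
of one another, and it has been known since 1978 that this reduces the cost of a
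least-squares update to $O(p)$ \cite{ljung}. However, every new series breaks the shift
structure once more, and after about $p$ series the saving is gone. The natural
question is whether the second-order guarantee can be had at first-order cost on
heterogeneous data.

We show that it can be had at much less than first-order cost. The algorithm rests on
three observations. First, the VAW analysis survives if the Gram matrix is replaced by
a slightly smaller one, provided that the current parameter vector is left alone.
Second, the Gram matrix of many long series can be approximated from below by that of
polylogarithmically many synthetic series, which can be found deterministically.
Third, once the Gram matrix has this form, the next $p$ predictions can be computed
exactly and without delay in nearly linear total time. The intermediate parameter
vectors are never formed.

The results of this paper are the following. Running times are amortized and count
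exact arithmetic operations.
\begin{enumerate}
\item Heterogeneity makes \emph{fitting} expensive. A one-pass algorithm that outputs
a nearly optimal AR($p$) model for polynomially many series needs $\Omega(p^2)$ bits,
even if every series is long (Theorem~\ref{thm:lower}).
\item It does not make \emph{forecasting} expensive. On bounded series that arrive in
sequence and supply at least $p$ examples each, a deterministic algorithm attains the
VAW bound up to $1+\epsilon$, with polylogarithmic time per observation and nearly
linear memory (Theorem~\ref{thm:main}).
\item On a single series, the exact predictions of recursive least squares can be
produced without delay in $O(\log^3 p)$ operations each (Corollary~\ref{cor:one}).
\item For bounded zero-padded series of announced lengths, one algorithm with
polylogarithmic time per observation competes with all orders $p$ at once
(Corollary~\ref{cor:orders}). The main result also extends to the quantile loss and
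other convex Lipschitz losses, with regret of order $\sqrt{pT\log T}$ against bounded
predictors (Corollary~\ref{cor:quantile}).
\end{enumerate}

\textbf{Notations.}
Coordinates are numbered from $0$, and $e_s$ is a standard basis vector. The lower
shift matrix $Z$ satisfies $Ze_s=e_{s+1}$ and annihilates the last basis vector; its
order is clear from context. We write $\|v\|_M^2=v^\top Mv$, use $\|\cdot\|$ for the
Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm, and use
$\preceq$ for the positive semidefinite order. Logarithms are natural unless a base is
shown.

\section{Related Work}

\textbf{Training on Heterogeneous Time Series.}
Stratified sampling for stochastic gradients is studied in \cite{zhao}. It is combined
with control variates for forecasting in \cite{lu}, and with optimal non-convex
variance reduction in \cite{tyurin}. These methods apply to general smooth losses, and
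their gains come from similarity inside strata. We treat linear forecasters only and
assume no similarity.

\textbf{Online Linear Prediction.}
The VAW bound is due to \cite{vovk,azoury}. For fixed $p$, its leading term $p\log T$
is minimax optimal already for autoregression on one sequence with values in $[-1,1]$
\cite{skf}. Anava et al.\ \cite{anava} give a Newton-type forecaster with logarithmic
regret and a cheaper gradient-type forecaster with regret of order $\sqrt T$. Sketched
online Newton methods \cite{luo} also replace the Gram matrix by a smaller one. Their
sketch has low rank, so a sketch of rank $r$ costs $O(rp)$ per round and the regret
depends on the discarded spectrum. Recent work reduces memory for data from linear
dynamical systems by designing a smaller predictor class \cite{ranmilo}. Our
comparator is the full AR($p$) class, and our sketch has full rank.

\textbf{Fast Least Squares with Shift Structure.}
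The closest earlier algorithms are the fast recursive least squares (RLS) filters
\cite{ljung,cioffi}, which take $O(p)$ operations per observation on one series.
Slock and Maouche \cite{slock} lower this to roughly $\sqrt p$ by processing
observations in blocks, which delays the output. Offline, systems of displacement rank
$\alpha$ can be solved in $p\operatorname{poly}(\alpha,\log p)$ operations
\cite{morf,bitmead,bostan}, but $N$ series give $\alpha=\Theta(\min\{N,p\})$ in general.
Row sampling fits an autoregression offline in nearly linear time plus a term
polynomial in $p$ \cite{shi}. To our knowledge, no earlier forecaster attains the VAW
bound in polylogarithmic time per observation, even on one series, or in subquadratic
memory on many series. Table~\ref{tab} summarizes the comparison.

\textbf{Techniques.}
We use the generalized Schur algorithm \cite{kailath}, its doubling form \cite{ammar},
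and zero-delay convolution \cite{gardner,hoeven}. Replacing many experiments by a few
linear combinations is familiar in inverse problems \cite{haber}. Our compression step
combines this idea with a signed Hadamard transform \cite{ailon}, matrix pessimistic
estimators \cite{wigderson,tropp} and merge-and-reduce \cite{bentley}. Its analysis
uses the reproducing kernel thesis for Hankel operators \cite{bonsall,treil}.

\begin{table}[t]
\centering\small
\caption{Cost of second-order online autoregression. Here $\widetilde O$ hides factors
polylogarithmic in $pT$, for fixed $\epsilon$ and $\lambda$. The last three rows are
amortized.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Method & Data & Time per round & Memory\\
\midrule
VAW \cite{vovk,azoury} & many series & $O(p^2)$ & $O(p^2)$\\
Fast RLS \cite{ljung,cioffi} & one series & $O(p)$ & $O(p)$\\
Block RLS, delayed \cite{slock} & one series & $\widetilde O(\sqrt p)$ & $\widetilde O(p)$\\
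Corollary~\ref{cor:one} & one long series & $O(\log^3p)$ & $\widetilde O(p)$\\
Theorem~\ref{thm:main} & many long series & $\widetilde O(1)$ & $\widetilde O(p)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\textbf{Problem Statement.}
Scalar series arrive one after another. Series $i$ begins with a context
$z_{i,1-p},\dots,z_{i,0}$ and lasts $T_i\ge1$ rounds. Its end is signalled only with
its last value. In its round $t$ the window is
$x_{i,t}=(z_{i,t-1},\dots,z_{i,t-p})^\top$. The forecaster outputs a prediction and is
then shown a label $y_{i,t}$ and the next value $z_{i,t}$. In forecasting
$y_{i,t}=z_{i,t}$, but we allow arbitrary labels, as in adaptive filtering. Values and
labels may depend on the predictions made so far in any way.

We number the rounds of the whole stream consecutively and let $T$ be a known bound on
their number. For a ridge parameter $\lambda>0$, put
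\[
F_n(\theta)=\lambda\|\theta\|^2+\sum_{t\le n}(y_t-x_t^\top\theta)^2,
\qquad G_n=\lambda I+\sum_{t\le n}x_tx_t^\top .
\]
The regret after $n$ rounds is $\sum_{t\le n}(y_t-\hat y_t)^2-\min_\theta F_n(\theta)$.

\begin{assumption}\label{ass}
All values satisfy $|z_{i,t}|\le1$. Every series either has $T_i\ge p$ or has an
all-zero context.
\end{assumption}

\textbf{The VAW Forecaster.}
Its state is a vector $\mu$ and a matrix $G\succ0$, initially $0$ and $\lambda I$. On
a window $x$ with label $y$ it computes
\begin{equation}\label{eq:vaw}
a=x^\top\mu,\quad \delta=1+x^\top G^{-1}x,\quad \hat y=\frac a\delta,\qquad
\mu^+=\mu+\frac{y-a}{\delta}\,G^{-1}x,\quad G^+=G+xx^\top .
\end{equation}
RLS has the same state and predicts $a$.

\textbf{Structured Matrices.}
We count operations of exact real arithmetic, and a word holds one real number. A
square matrix $M$ is \emph{$\alpha$-structured} if it is given by matrices $U,V$ with
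at most $\alpha$ columns such that $M-ZMZ^\top=UV^\top$. A Toeplitz matrix, possibly
padded with zeros, is $O(1)$-structured. We use two standard facts.

\begin{fact}[\cite{morf,bitmead,pan}]\label{fact:struct}
Let $M$ and $M'$ be $\alpha$- and $\alpha'$-structured. Then $M^\top$, $M+M'$ and
$MM'$ are $\alpha$-, $(\alpha+\alpha')$- and $(\alpha+\alpha'+1)$-structured,
respectively. Placing $M$ as a block in a larger zero matrix gives an
$(\alpha+2)$-structured matrix. If $M\succ0$, then $M^{-1}$ is $O(\alpha)$-structured.
For matrices of order $n$, each of these representations, as well as $Mv$ and $\tr M$,
can be computed deterministically in $O((\alpha+\alpha')^2n\log^2(2n))$ operations.
\end{fact}

\begin{fact}[\cite{gardner,hoeven}]\label{fact:conv}
A known filter with $O(n)$ taps can be convolved with $n$ inputs in $O(n\log^2(2n))$
operations, in such a way that each output is produced before the next input is read.
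\end{fact}

\section{Motivation}

The VAW forecaster keeps $\mu$ equal to the minimizer of $F_n$. The obvious way to
accelerate it is to maintain this minimizer, or a good approximation, more cheaply.
Fast RLS does so for one series. For many series, no such method has small memory.

\begin{theorem}\label{thm:lower}
There are constants $c,C>0$ with the following property. Let $p\ge C$, $R\ge1$ and
$0<\lambda\le1$. Consider streams of at most $CRp^{13}$ rounds in which every series
has zero context, values in $\{-1,0,1\}$, labels $y_{i,t}=z_{i,t}$ and $T_i\ge p$.
Suppose that, on each such stream, a randomized one-pass algorithm outputs with
probability at least $0.9$ a vector $\hat\theta$ with $F(\hat\theta)\le\min F+R$, where
$F$ is the final objective. Then the algorithm carries at least $cp^2$ bits from some
series to the next.
\end{theorem}

Take $R=p^2$ and $\lambda=1$. The stream then has polynomial length, and the VAW regret
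is $O(p\log p)$, which is far below $R$. A forecaster with this regret and subquadratic
memory must therefore predict as well as the best model without being able to name a
model that is nearly as good.

\section{Training with Stratified Compression}

Our forecaster runs \eqref{eq:vaw} with $G$ replaced by a compressed matrix
\begin{equation}\label{eq:ghat}
\hG=\hat\lambda I+\sum_{X\text{ stored}}X^\top X ,
\end{equation}
where $\hat\lambda$ is a scalar and the stored matrices $X$ are Toeplitz. We describe
how past windows are grouped, how a group is compressed, and how \eqref{eq:vaw} is
evaluated.

\subsection{Stratification over Block Heights}\label{sec:strata}

Any $k$ consecutive windows of a series form a $k\times p$ Toeplitz matrix, which we
call a \emph{block of height $k$}. A linear combination of blocks of equal height is
again a block. We therefore stratify blocks by height and ignore their contents. Put
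\[
b=\lceil\log_2(2p)\rceil,\qquad h=\max\{1,\lfloor p/b\rfloor\},\qquad
\mathcal H=\{h\}\cup\{h+2^j: j\ge0,\ 2^j<h\}.
\]
There are at most $b$ heights in $\mathcal H$, and all lie in $[p/(2b),p]$.

Every run of $n\in[p,2p]$ consecutive windows can be cut into at most $4b$ blocks with
heights in $\mathcal H$. To see this, write $n=qh+r$ with $0\le r<h$, so that $q\le4b$.
If $r>0$, then $h\ge2$ and $q\ge b$. Hence each power of two in the binary expansion of
$r$ can be added to a different one of the $q$ blocks.

\subsection{Halving a Stratum}

Discarding blocks can erase directions of the Gram matrix, because a block may be the
only one that contains some frequency. So we first rotate the blocks of a stratum into
one another. The rotation preserves the Gram matrix, and we show that it can be chosen
to leave no block important in any direction. Half of the rotated blocks can then be
dropped.

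\begin{lemma}\label{lem:halve}
Let $X_1,\dots,X_{2m}$ be blocks of height $k\le p$, and let $B=\sum_iX_i^\top X_i$.
Let $\nu>0$, $0<\eta<1$, $\kappa\ge\tr(B+\nu I)/\nu$ and
$K\ge3400\,(p/k)\log(e\kappa)$. Suppose that $m$ is a power of two with
\begin{equation}\label{eq:m}
m\ge4K\eta^{-2}\log^2(16mp).
\end{equation}
Then a deterministic algorithm finds, in $p\,m^{O(1)}$ operations, $m$ blocks of height
$k$ whose Gram matrix $B'$ satisfies
\begin{equation}\label{eq:halve}
(1-2\eta)B-\eta\nu I\ \preceq\ B'\ \preceq\ B+\eta\nu I .
\end{equation}
\end{lemma}

\subsection{Exact Updates without Delay}

A prediction requires only the two scalars $a$ and $\delta$ in \eqref{eq:vaw}. They
can be read off from Gaussian elimination on the kernel matrix of the incoming windows.
Each elimination step acts on the future data as a causal filter. We apply products of
these filters over dyadic time intervals.

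\begin{lemma}\label{lem:online}
Let $\mu\in\R^p$, and let $G\succ0$ be $\alpha$-structured. Run \eqref{eq:vaw} from
$(\mu,G)$ for at most $p$ consecutive rounds of one series. A deterministic algorithm
outputs the exact values $a$ and $\delta$ of every round before reading its label, and
outputs the final $\mu$ at the end. It uses $O(\alpha^3p\log^3(2p))$ operations in
total.
\end{lemma}

\subsection{SCARF: Compressing the Curvature and Keeping the Mean}

Algorithm~\ref{alg} combines these tools. Its parameters are
\[
n_0=4bT,\quad J=\lceil\log_2n_0\rceil,\quad \eta=\frac{\epsilon}{4J},\quad
\nu=\frac{\lambda}{n_0},\quad \kappa=2n_0p\Big(1+\frac T\lambda\Big),\quad
K=6800\,b\log(e\kappa),
\]
and $m$ is the least power of two that satisfies \eqref{eq:m}. A \emph{bucket} is a set
of $m$ blocks of equal height. The matrices stored in \eqref{eq:ghat} are the blocks in
buckets, the loose blocks that do not yet fill a bucket, and a \emph{pending run} of
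recent windows of the current series.

\begin{algorithm}[t]
\caption{SCARF (Stratified Compression AutoRegressive Forecaster)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE order $p$, horizon $T$, ridge parameter $\lambda$, accuracy $\epsilon$.
\STATE Set $\mu=0$ and $\hat\lambda=\lambda$. Nothing is stored.
\FOR{each epoch ($p$ consecutive rounds of a series, or fewer at its end)}
\STATE Predict by \eqref{eq:vaw} from $(\mu,\hG)$, using Lemma~\ref{lem:online}. Keep
the final $\mu$, and append the windows of the epoch to the pending run.
\IF{the series has ended}
\STATE Release the whole pending run, first padded in front with zero rows to $p$ rows
if it is shorter.
\ELSIF{the pending run has $2p$ rows}
\STATE Release its first $p$ rows.
\ENDIF
\STATE Cut the released rows into loose blocks with heights in $\mathcal H$. Whenever
there are $m$ loose blocks of one height, make them a bucket of level $0$.
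\WHILE{two buckets have the same height and the same level $j$}
\STATE Replace them by one bucket of level $j+1$ using Lemma~\ref{lem:halve}, and
decrease $\hat\lambda$ by $\eta\nu$. Do not change $\mu$.
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

A run is padded only if it is an entire series with $T_i<p$. By Assumption~\ref{ass}
that series has zero context, so the padded run is still Toeplitz.

\section{Regret Analysis}

The main result is the following.

\begin{theorem}\label{thm:main}
Let $\lambda>0$, $0<\epsilon\le1$ and $L=\epsilon^{-1}\log\big(4pT(1+1/\lambda)\big)$.
On every stream that satisfies Assumption~\ref{ass} and has $|y_t|\le Y$,
Algorithm~\ref{alg} satisfies, for all $n\le T$,
\[
\sum_{t\le n}(y_t-\hat y_t)^2-\min_\theta F_n(\theta)
\ \le\ (1+\epsilon)Y^2\log\det(G_n/\lambda)
\ \le\ (1+\epsilon)Y^2p\log(1+n/\lambda).
\]
The algorithm is deterministic and uses $pL^{O(1)}$ words of memory. If the first $n$
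rounds meet $N$ series, they take $(n+Np)L^{O(1)}$ operations. In particular, the
amortized cost per round is $L^{O(1)}$ whenever the average series length is at least
$p$.
\end{theorem}

On one series nothing needs to be compressed, and Lemma~\ref{lem:online} alone gives an
exact algorithm.

\begin{corollary}\label{cor:one}
On a single series with $T$ rounds, the exact RLS and VAW predictions can be computed,
each before its label is read, in $O((T+p)\log^3(2p))$ operations and $O(p\log^3(2p))$
words.
\end{corollary}

Since a long context is now cheap, there is no need to choose its length.

\begin{corollary}\label{cor:orders}
Suppose that all values and labels lie in $[-1,1]$, that every series has zero context,
and that the length of each series is announced when it starts. There is a
deterministic algorithm that uses $T\log^{O(1)}(4T)$ operations on $T$ rounds and
satisfies
\[
\sum_{t\le T}(y_t-\hat y_t)^2\le\sum_{t\le T}(y_t-x_t^\top\theta)^2+\|\theta\|^2
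+O\big(p\log(4T)\big)
\]
simultaneously for all orders $p\ge1$ and all $\theta\in\R^p$. Here $x_t$ is the window
of order $p$.
\end{corollary}

The next statement covers the quantile loss. Bounds of this form are known at quadratic
cost; see \cite{kotlowski}.

\begin{corollary}\label{cor:quantile}
Under Assumption~\ref{ass}, let the losses $\ell_t:\R\to\R$ be convex and
$1$-Lipschitz, and let a subgradient at $\hat y_t$ be revealed after each prediction.
At the cost stated in Theorem~\ref{thm:main} with $\epsilon=1$, one can guarantee
\[
\sum_{t\le T}\big(\ell_t(\hat y_t)-\ell_t(x_t^\top\theta)\big)
\le2\sqrt{pT\log(1+T/\lambda)}
\]
for all $\theta$ with $\max_t|x_t^\top\theta|\le1$ and $\lambda\|\theta\|^2\le T$.
\end{corollary}

\textbf{Remark 1: No Dependence on Heterogeneity.}
Theorem~\ref{thm:main} involves no gradient variance and no eigenvalue lower bound on
the data. It also gives a guarantee on new series. Let $N$ series with $\ell\ge p$
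rounds each be drawn independently from any distribution on $[-1,1]^{p+\ell}$, with
$y=z$, and put $T=N\ell$. Train on a number of them chosen uniformly from
$\{0,\dots,N-1\}$, and then keep running the algorithm on a fresh series. Taking
expectations in the theorem shows that the average loss on the fresh series exceeds
that of any fixed $\theta$ by at most
$\big(\lambda\|\theta\|^2+(1+\epsilon)p\log(1+T/\lambda)\big)/T$ in expectation.

\textbf{Remark 2: Forecasting Is Cheaper than Fitting.}
Theorem~\ref{thm:lower} counts bits, whereas Theorem~\ref{thm:main} counts words. This
does not explain the gap between them. On the streams of Theorem~\ref{thm:lower}, the
state that SCARF carries between series can be rounded to $pL^{O(1)}$ bits, at the
price of adding $1$ to the regret bound (Appendix~\ref{app:cor}).

\textbf{Remark 3: Relation to the Lower Bound for Stochastic Optimizers.}
The hard instance of \cite{lu} consists of series that supply one example each, with a
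nonzero context. Such examples are arbitrary vectors, so no shift structure is present,
and Assumption~\ref{ass} excludes them. Drawing single windows at random from long
series hides the structure in the same way. The algorithm does tolerate shuffling in
stretches of at least $p$ rounds, since each stretch can be presented as a series with
its own context.

\section{Conclusions}

For scalar linear autoregression on long bounded series that arrive in sequence,
heterogeneity does not stand in the way of efficient online forecasting. The
second-order regret bound is attainable in polylogarithmic amortized time and nearly
linear memory, although fitting the model in one pass takes quadratic memory. The
results are theoretical. We have run no experiments, the exponent in $L^{O(1)}$ is
large, and we have not analyzed floating-point stability. It remains open whether the
time bound can be made worst-case per round, and whether it extends to series that are
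interleaved arbitrarily.

\appendix
\section{Technical Proof}

\subsection{Proof to Theorem~\ref{thm:lower}}

\begin{proof}
We reduce from the index problem. Alice holds $D$ signs and sends one message to Bob,
who must recover a sign of his choice with probability at least $2/3$. This takes
$\Omega(D)$ bits, even with shared randomness \cite{kremer}.

\emph{Alice's series.} She holds signs $\sigma_{rs}$ for $p/2\le r<s\le p-2$, so
$D=\Omega(p^2)$. For each pair she forms the series of length $p+1$ whose last value is
$0$ and whose last window is $w=e_r+\sigma_{rs}e_s$. Its windows are the vectors
$(Z^\top)^jw$. Put $A=\sum x_tx_t^\top$ and $g=\sum y_tx_t$, summed over all her
series. Both have integer entries, $\|A\|\le p^3$, $\|g\|\le p^2$, and
\[
A_{r,s}-A_{r+1,s+1}=\sigma_{rs}.
\]
Let $S=100p^6$ and $q=10^4\lceil R\rceil S$. Alice feeds each of her series to the
algorithm $q$ times. She sends its memory state together with $g$, which takes
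$O(p\log p)$ further bits.

\emph{Bob's series.} We show that Bob can recover $Ae_r$ for any $p/2\le r\le p-1$. He
takes the series of length $2p+1$ that equals $1$ at times $1$ and $r+2$ and is zero
elsewhere. For this series,
\[
\sum y_tx_t=e_r,\qquad \sum x_tx_t^\top=B:=2I+Z^{r+1}+(Z^\top)^{r+1}.
\]
Since $r\ge p/2$, we have $I\preceq B\preceq3I$ and $Be_r=2e_r$. Bob feeds this series
$qS$ times. The stream has $O(Rp^{13})$ rounds in total.

\emph{Decoding.} Put $A'=A+(\lambda/q)I$. The minimizer $\theta^*$ of $F$ solves
$(A'+SB)\theta^*=g+Se_r$. Hence $\Delta=\theta^*-e_r/2$ satisfies
\[
(A'+SB)\Delta=g-A'e_r/2 .
\]
It follows that $\|\Delta\|\le2p^3/S$ and $\|A'\Delta\|\le4p^6/S=0.04$. If the
algorithm succeeds, then $qS\|\hat\theta-\theta^*\|^2\le R$, and so
$\|SB(\hat\theta-\theta^*)\|\le3\sqrt{RS/q}\le0.03$. Therefore $SB(\hat\theta-e_r/2)$
is within $0.1$ of $g-Ae_r/2$. Bob knows $g$, so he obtains the integer vector $Ae_r$
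by rounding.

He does this for $r$ and for $r+1$, starting both times from Alice's state. With
probability at least $0.8$ he learns $\sigma_{rs}$. The state therefore has
$\Omega(p^2)-O(p\log p)$ bits.
\end{proof}

\subsection{Proof to Theorem~\ref{thm:main}}
\subsubsection{Main Proof}

\begin{proof}
\emph{The compressed matrix.} During an epoch we regard its windows as stored as soon
as they are used. We claim that after every round $n$,
\begin{equation}\label{eq:sandwich}
(1+\epsilon)^{-1}G_n\ \preceq\ \hG\ \preceq\ G_n ,
\end{equation}
and that no merge increases $\hG$.

There are at most $T$ releases. Hence at most $n_0$ blocks are released, there are at
most $n_0$ merges, and all levels are at most $J$. In particular
$\hat\lambda\ge(1-\eta)\lambda>0$ throughout. Suppose that $\hG\preceq G_n$ before a
merge. The Gram matrix $B$ of the two buckets then has $\tr B\le p(\lambda+T)$, so
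$\tr(B+\nu I)/\nu\le\kappa$. Also $p/k\le2b$ for $k\in\mathcal H$. Thus
Lemma~\ref{lem:halve} applies, and the merge changes $\hG$ by
$B'-B-\eta\nu I\preceq0$. A round adds $x_tx_t^\top$ to both sides. The upper bound in
\eqref{eq:sandwich} follows by induction.

For the lower bound, consider a bucket of level $j$ that was built by $r$ merges from
released blocks with Gram matrix $B_0$. By induction on $j$ and \eqref{eq:halve}, its
Gram matrix is at least $(1-2\eta)^jB_0-r\eta\nu I$. Summing over the stored matrices
gives
\[
\hG\succeq(1-2\eta)^J(G_n-\lambda I)+(\lambda-2n_0\eta\nu)I
\succeq(1-2\eta J)G_n=(1-\epsilon/2)G_n .
\]
Since $1-\epsilon/2\ge(1+\epsilon)^{-1}$, this proves \eqref{eq:sandwich}.

\emph{Regret.} Fix $\theta$ and let $\Phi=\|\theta-\mu\|_{\hG}^2$. Initially
$\Phi=\lambda\|\theta\|^2$. A merge keeps $\mu$ and does not increase $\hG$, so it does
not increase $\Phi$. In round $t$, completing the square gives
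\[
\Phi+(y_t-x_t^\top\theta)^2=\Phi^++(y_t-a_t)^2/\delta_t ,
\]
where $\Phi^+$ is the value after the update. The error
$y_t-\hat y_t=\delta_t^{-1}(y_t-a_t)+(1-\delta_t^{-1})y_t$ is a convex combination, so
\[
(y_t-\hat y_t)^2\le(y_t-a_t)^2/\delta_t+(1-\delta_t^{-1})Y^2 .
\]
Summing over rounds, and writing $\Phi_n$ for the current value of $\Phi$, we obtain
\begin{equation}\label{eq:potential}
\Phi_n+\sum_{t\le n}\frac{(y_t-a_t)^2}{\delta_t}\le F_n(\theta),\qquad
\sum_{t\le n}(y_t-\hat y_t)^2\le F_n(\theta)+Y^2\sum_{t\le n}(1-\delta_t^{-1}).
\end{equation}
By the Sherman--Morrison formula and \eqref{eq:sandwich},
\[
1-\delta_t^{-1}=x_t^\top(\hG^+)^{-1}x_t\le(1+\epsilon)x_t^\top G_t^{-1}x_t
=(1+\epsilon)\Big(1-\frac{\det G_{t-1}}{\det G_t}\Big)
\le(1+\epsilon)\log\frac{\det G_t}{\det G_{t-1}} .
\]
This telescopes to the first bound of the theorem. The second follows from
$\tr G_n\le p(\lambda+n)$ and the inequality of arithmetic and geometric means.

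\emph{Cost.} We have $m=L^{O(1)}$, and $O(bmJ)$ Toeplitz matrices with at most $2p$
rows are stored at any time. By Fact~\ref{fact:struct}, $\hG$ is $L^{O(1)}$-structured.
An epoch triggers $O(bJ)$ merges. By Lemmas~\ref{lem:halve} and~\ref{lem:online} it
therefore takes $pL^{O(1)}$ operations, which also bounds its working memory. There are
at most $n/p+N$ epochs.
\end{proof}

\subsubsection{Proof to Lemma~\ref{lem:online}}

\begin{proof}
Number the rounds from $0$, and let $(\mu_t,G_t)$ be the state before round $t$. For
the analysis, continue the series by zeros after its last round. Define
\[
\Sigma^{(t)}_{r,s}=\mathbf 1\{r=s\}+x_r^\top G_t^{-1}x_s\quad\text{for }r,s\ge t,
\qquad \Sigma^{(t)}_{r,s}=0\quad\text{otherwise.}
\]
Write $\Sigma_t(u,v)=\sum_{r,s}\Sigma^{(t)}_{r,s}u^rv^s$ and
$c_t(u)=\sum_r\Sigma^{(t)}_{r,t}u^r$ as formal power series. Then
$\delta_t=\Sigma^{(t)}_{t,t}$, and the Sherman--Morrison formula gives
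\begin{equation}\label{eq:elim}
\Sigma_{t+1}(u,v)=\Sigma_t(u,v)-c_t(u)c_t(v)/\delta_t .
\end{equation}

\emph{Step 1: a causal generator.} Let $P=G_0^{-1}$, and let
$\bar x_t=(z_{t-1},\dots,z_{t-p-1})^\top$, where we set $z_{-p-1}=0$. The first $p$
coordinates of $\bar x_t$ form $x_t$ and the last $p$ form $x_{t-1}$; for $t=0$ this
defines $x_{-1}$. Let $\bar P$ be $P$ with a zero last row and column appended. By
Fact~\ref{fact:struct} and symmetrization, we can compute $U$ with $O(\alpha)$ columns
and a symmetric $S_0$ such that $\bar P-Z\bar PZ^\top=US_0U^\top$. Thus
\[
x_r^\top Px_s-x_{r-1}^\top Px_{s-1}=\bar x_r^\top US_0U^\top\bar x_s .
\]
Put $f(u)=\sum_{t\ge0}\bar x_t^\top U\,u^t$ and
$q(u)=\sum_{t\ge0}(x_{-1}^\top Px_{t-1})u^t$. Comparing coefficients shows that
\[
(1-uv)\Sigma_0(u,v)=f(u)S_0f(v)^\top+q(u)+q(v)+1-q(0)=g_0(u)Sg_0(v)^\top ,
\]
where $g_0=(f,q,1)$ is a row of length $O(\alpha)$ and $S$ is a known symmetric matrix.
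Put also $m_0(u)=\sum_{t\ge0}(x_t^\top\mu_0)u^t$. The coefficients of $f$, $q$ and
$m_0$ are outputs of fixed filters with at most $p+1$ taps applied to the series. By
Fact~\ref{fact:conv}, the coefficient of $u^t$ in $(g_0,m_0)$ can be delivered at the
start of round $t$. The total cost of this step is $O(\alpha^2p\log^2(2p))$.

\emph{Step 2: elimination as filtering.} Suppose that $u^t$ divides $g_t$ and that
\begin{equation}\label{eq:gen}
(1-uv)\Sigma_t(u,v)=g_t(u)Sg_t(v)^\top .
\end{equation}
Let $\gamma_t$ be the coefficient of $u^t$ in $g_t$. Comparing coefficients of $v^t$
gives $c_t(u)=g_t(u)S\gamma_t^\top$, and hence $\delta_t=\gamma_tS\gamma_t^\top$.
Define
\[
g_{t+1}=g_t+(u-1)\,c_t\,\gamma_t/\delta_t,\qquad
m_{t+1}=m_t+c_t\,(y_t-a_t)/\delta_t .
\]
The coefficient of $u^t$ in $g_{t+1}$ is $\gamma_t-\gamma_t=0$, so $u^{t+1}$ divides
$g_{t+1}$. Since $(u-1)+(v-1)+(u-1)(v-1)=uv-1$, we have
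\[
g_{t+1}(u)Sg_{t+1}(v)^\top=g_t(u)Sg_t(v)^\top-(1-uv)c_t(u)c_t(v)/\delta_t .
\]
By \eqref{eq:elim}, this is \eqref{eq:gen} for $t+1$. Moreover, \eqref{eq:vaw} and
induction show that the coefficient of $u^s$ in $m_t$ is $x_s^\top\mu_t$ for all
$s\ge t$.

Put $w_t=(g_t,m_t)$. We have shown that its coefficient of $u^t$ is $(\gamma_t,a_t)$,
and that
\[
w_{t+1}=w_t\Theta_t,\qquad
\Theta_t(u)=\begin{pmatrix}I+(u-1)S\gamma_t^\top\gamma_t/\delta_t&
S\gamma_t^\top(y_t-a_t)/\delta_t\\0&1\end{pmatrix}.
\]
The matrix $\Theta_t$ has degree at most one and is determined by $(\gamma_t,a_t)$ and
$y_t$.

\emph{Step 3: online doubling.} For a dyadic interval $\mathcal I=[s,s+n)$ we define a
procedure. At the start of each round $t\in\mathcal I$ it receives the coefficient of
$u^t$ in $w_s$ and outputs $(a_t,\delta_t)$. After the last label it returns
$\Theta_{\mathcal I}=\Theta_s\cdots\Theta_{s+n-1}$.

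For $n=1$ this is Step 2. For $n>1$, the procedure stores its inputs during the left
half of $\mathcal I$ and forwards them to the procedure for that half. This returns a
matrix $\Theta'$ of degree at most $n/2$ with $w_{s+n/2}=w_s\Theta'$. For $t$ in the
right half, the coefficient of $u^t$ in $w_s\Theta'$ involves only the coefficients of
$w_s$ with indices in $[t-n/2,t]\subseteq[s,t]$. All of these have been received. So
this coefficient can be produced without delay by $O(\alpha^2)$ applications of
Fact~\ref{fact:conv}, and it is forwarded to the procedure for the right half. At the
end, the two returned matrices are multiplied using the FFT.

Apart from its recursive calls, the procedure takes $O(\alpha^3n\log^2(2n))$
operations. We run it on $[0,n)$, where $n$ is the power of two in $[p,2p)$, and stop
when the rounds end. The total cost is $O(\alpha^3p\log^3(2p))$.

Finally, let $X$ be the Toeplitz matrix of the windows and $y$ the vector of labels.
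The final mean is $\mu_0+(G_0+X^\top X)^{-1}X^\top(y-X\mu_0)$, which
Fact~\ref{fact:struct} computes within the same bound.
\end{proof}

\subsubsection{Proof to Lemma~\ref{lem:halve}}

The proof uses Lemmas~\ref{lem:signs} and~\ref{lem:flat} below.

\begin{proof}
Put $G=B+\nu I$ and $\Lambda=\log(16mp)$. Pad each $X_i$ with zero rows to order $p$,
and let $A_i=X_iG^{-1/2}$. Then $\sum_iA_i^\top A_i\preceq I$, and
$\sum_iA_iA_i^\top\preceq KI$ by Lemma~\ref{lem:flat}.

\emph{Rotation.} Let $H$ be the Hadamard matrix of order $2m$, with entries $\pm1$.
Define symmetric matrices of order $4mp$ by
\[
Y_i=\bigoplus_{j=1}^{2m}H_{ji}\begin{pmatrix}0&A_i\\A_i^\top&0\end{pmatrix}.
\]
They satisfy $\sum_iY_i^2\preceq KI$. Conjugating each summand by $\diag(I,G^{-1/2})$
turns $A_i$ and $A_i^\top$ into $X_i$ and $G^{-1}X_i^\top$. The conjugated matrices are
therefore $m^{O(1)}$-structured by Fact~\ref{fact:struct}. Lemma~\ref{lem:signs} finds
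signs $\xi_i$ with $\|\sum_iH_{ji}\xi_iA_i\|^2\le2K\Lambda$ for every $j$. Put
\[
\widetilde X_j=\frac1{\sqrt{2m}}\sum_iH_{ji}\xi_iX_i,\qquad
C_j=G^{-1/2}\widetilde X_j^\top\widetilde X_jG^{-1/2}.
\]
Each $\widetilde X_j$ is a block of height $k$, and
$\sum_j\widetilde X_j^\top\widetilde X_j=B$ by orthogonality. Hence
$\sum_jC_j\preceq I$ and $\|C_j\|\le K\Lambda/m$.

\emph{Selection.} We have
\[
\sum_{j=1}^m(C_{2j-1}-C_{2j})^2\preceq2\sum_{j=1}^{2m}C_j^2\preceq\frac{2K\Lambda}{m}I .
\]
Conjugation by $G^{-1/2}$ turns $C_j$ into the structured matrix
$G^{-1}\widetilde X_j^\top\widetilde X_j$. Lemma~\ref{lem:signs} and \eqref{eq:m} now
give signs $\zeta_j$ with
\[
\Big\|\sum_j\zeta_j(C_{2j-1}-C_{2j})\Big\|\le2\Lambda\sqrt{K/m}\le\eta .
\]
Keep $\widetilde X_{2j-1}$ if $\zeta_j=1$, and keep $\widetilde X_{2j}$ otherwise.
Twice the Gram matrix of the kept blocks lies between $B-\eta G$ and $B+\eta G$.
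Multiplying each kept block by $\sqrt{2/(1+\eta)}$ gives \eqref{eq:halve}. Since
$\Lambda\le m$, the cost is $p\,m^{O(1)}$.
\end{proof}

\subsubsection{Technical Lemma}

\begin{lemma}\label{lem:signs}
Let $Y_1,\dots,Y_r$ be symmetric matrices of order $n$ with $\sum_iY_i^2\preceq vI$ for
a given $v>0$. Suppose that, for some invertible $E$, all $EY_iE^{-1}$ are given in
$\alpha$-structured form. Then signs $\xi_i$ with
$\|\sum_i\xi_iY_i\|^2\le2v\log(4n)$ can be found deterministically in
$n\,(r\alpha\log(4n))^{O(1)}$ operations.
\end{lemma}

\begin{proof}
Put $\Lambda=\log(4n)$, $\tau=\sqrt{2\Lambda/v}$ and
\[
\Psi_j=\sum_{\pm}\tr\exp\Big(\pm\tau\sum_{i\le j}\xi_iY_i
+\frac{\tau^2}2\sum_{i>j}Y_i^2\Big).
\]
Then $\Psi_0\le2ne^\Lambda$. For a fixed symmetric $M$ and a random symmetric $X$,
Lieb's theorem gives $\mathbb E\tr\exp(M+X)\le\tr\exp(M+\log\mathbb Ee^X)$
\cite[Corollary 3.3]{tropp}. Also $\log\cosh(\tau Y_j)\preceq\tau^2Y_j^2/2$, and
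$\tr\exp$ is monotone. So the average of $\Psi_j$ over the two values of $\xi_j$ is at
most $\Psi_{j-1}$.

For $j=1,\dots,r$, evaluate both candidates to within $1/r$ and choose the sign with
the smaller estimate. Then
\[
\exp\Big(\tau\Big\|\sum_i\xi_iY_i\Big\|\Big)\le\Psi_r\le2ne^\Lambda+2\le e^{2\Lambda},
\]
which is the required bound.

Every exponent has norm at most $3r\Lambda$. A Taylor polynomial of degree
$O(r\Lambda)$ therefore gives the required accuracy. Its trace is unchanged when each
$Y_i$ is replaced by $EY_iE^{-1}$. In Horner's rule the structure parameters only add,
so Fact~\ref{fact:struct} computes this trace within the stated cost.
\end{proof}

The remaining two lemmas bound the matrix $\sum_iA_iA_i^\top$ used above. For general
blocks its norm can be of order $p$, and this is where the Toeplitz structure matters.
We use the following theorem of Bonsall \cite{bonsall}, in the vector-valued form of
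Treil \cite[Theorem 1.1]{treil}.

\begin{fact}\label{fact:rkt}
Let $\gamma_0,\gamma_1,\dots$ be a finitely supported sequence in a separable complex
Hilbert space. For $c\in\ell^2$ put $\Gamma c=(\sum_sc_s\gamma_{s+t})_{t\ge0}$. Suppose
that $\|\Gamma c\|^2\le\beta$ for each of the sequences $c_s=\sqrt{1-|w|^2}\,w^s$ with
$w\in\mathbb C$, $|w|<1$. Then $\|\Gamma c\|^2\le4e\beta\|c\|^2$ for all $c$.
\end{fact}

\begin{lemma}\label{lem:onesided}
Let $M\succ0$ have order $n$ and condition number $\chi$, and suppose that
$W=M-Z^\top MZ\succeq0$. Then every real polynomial $c(u)=\sum_sc_su^s$ satisfies
\[
\tr\big(M^{-1}c(Z)^\top Wc(Z)\big)\le4e(1+\log\chi)\sum_sc_s^2 .
\]
\end{lemma}

\begin{proof}
The matrix $A=M^{1/2}ZM^{-1/2}$ is nilpotent, and
$I-A^*A=M^{-1/2}WM^{-1/2}\succeq0$. Put $C=(I-A^*A)^{1/2}$ and $C'=(I-AA^*)^{1/2}$.
The left side of the claim equals $\|Cc(A)\|_F^2$. Telescoping gives
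$\sum_tA^tC'^2(A^*)^t=I$. Hence, with $\gamma_t=CA^tC'$,
\[
\|Cc(A)\|_F^2=\sum_t\|Cc(A)A^tC'\|_F^2=\sum_t\Big\|\sum_sc_s\gamma_{s+t}\Big\|_F^2 .
\]
This identity holds for complex power series $c$ as well. By Fact~\ref{fact:rkt}, it
suffices to show that
\begin{equation}\label{eq:test}
(1-|w|^2)\,\|C(I-wA)^{-1}\|_F^2\le1+\log\chi\qquad(|w|<1).
\end{equation}

For a nilpotent $X$, put $\phi(X)=(X-\bar wI)(I-wX)^{-1}$. Expanding the products gives
\begin{equation}\label{eq:mobius}
I-\phi(X)^*\phi(X)=(1-|w|^2)\,(I-\bar wX^*)^{-1}(I-X^*X)(I-wX)^{-1}.
\end{equation}
So the left side of \eqref{eq:test} is $\tr(I-\phi(A)^*\phi(A))$, a quantity studied in
the theory of weak contractions \cite{kupin}. It is at most $1$ when $n=1$, so let
$n\ge2$.

Since $I-Z^*Z$ has rank one, \eqref{eq:mobius} shows that $\phi(Z)$ is isometric on a
subspace of dimension $n-1$. Let the columns of $U$ be an orthonormal basis of this
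subspace. Then $U'=\phi(Z)U$ also has orthonormal columns. By Cauchy interlacing, both
$\det(U^*MU)$ and $\det(U'^*MU')$ lie between $\det M/\lambda_{\max}(M)$ and
$\det M/\lambda_{\min}(M)$.

The matrix $V=M^{1/2}U(U^*MU)^{-1/2}$ has orthonormal columns. Since
$\phi(A)=M^{1/2}\phi(Z)M^{-1/2}$, we have
\[
Q:=V^*\phi(A)^*\phi(A)V=(U^*MU)^{-1/2}\,U'^*MU'\,(U^*MU)^{-1/2}.
\]
Thus $\det Q\ge1/\chi$, and $\tr(I-Q)\le-\log\det Q\le\log\chi$. The one direction
orthogonal to the columns of $V$ contributes at most $1$ to
$\tr(I-\phi(A)^*\phi(A))$. This proves \eqref{eq:test}.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $X_i$ be finitely many $k\times p$ Toeplitz matrices with $k\le p$. Let $\nu>0$,
$G=\nu I+\sum_iX_i^\top X_i$ and $\kappa\ge\tr(G)/\nu$. Then
\[
\sum_iX_iG^{-1}X_i^\top\preceq3400\,\frac pk\,\log(e\kappa)\,I .
\]
\end{lemma}

\begin{proof}
Rescale so that $\nu=1$, and reverse the order of the columns. Neither step changes the
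left side. Row $t$ of $X_i$ is now $x_{i,t}=(z_{i,t},\dots,z_{i,t+p-1})$ for some
$z_i\in\R^n$, where $n=p+k-1$. Extend $z_i$ by zeros, which defines $x_{i,t}$ and
$Q_t=\sum_ix_{i,t}x_{i,t}^\top$ for all $t\ge0$. Then
\[
G=I+\sum_{t<k}Q_t,\qquad p\le\kappa,\qquad \sum_i\|z_i\|^2\le\kappa,\qquad
\sum_{t\ge0}\tr Q_t\le\kappa^2 .
\]
Put $\Lambda=\log(e\kappa)$, $\rho=e^{-2\Lambda/k}$, $\ell=\lceil k/(2\Lambda)\rceil$,
$\omega=\rho^{2p}/k$ and $D=\diag(1,\rho,\dots,\rho^{p-1})$. Note that
$\rho^\ell\le e^{-1}$, $\rho^{-(\ell-1)}\le e$ and $\rho^k\le\kappa^{-2}$.

We must bound $\sum_i\|X_i^\top u\|_{G^{-1}}^2$ for $u\in\R^k$. Suppose first that
$u_t=0$ for $t>(k-1)/2$. Let $a$ range over the multiples of $\ell$ in $[0,(k-1)/2]$,
and define
\[
v_{i,a}=\sum_{0\le t<\ell}u_{a+t}\,x_{i,a+t},\qquad
G^{(a)}=\omega D^{-2}+\sum_{t\ge0}\rho^{2t}Q_{a+t}.
\]
Then $X_i^\top u=\sum_av_{i,a}$.

\emph{One interval.} Fix $a$. Put $w_i=(\rho^sz_{i,a+s})_{s=0}^{n-1}$ and
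\[
M=\omega I+\sum_i\sum_{t\ge0}(Z^\top)^tw_iw_i^\top Z^t .
\]
Then $M-Z^\top MZ\succeq\sum_iw_iw_i^\top$. The condition number $\chi$ of $M$ is at
most $1+n\kappa/\omega\le3\kappa^3\rho^{-2p}$, so $1+\log\chi\le7\Lambda p/k$. Apply
Lemma~\ref{lem:onesided} with $c_t=\rho^{-t}u_{a+t}$ for $0\le t<\ell$. This gives
\[
\sum_i\|c(Z)^\top w_i\|_{M^{-1}}^2\le28e^3\Lambda\frac pk\sum_{0\le t<\ell}u_{a+t}^2 .
\]
The first $p$ coordinates of $(Z^\top)^tw_i$ form $\rho^tDx_{i,a+t}$. Hence the first
$p$ coordinates of $c(Z)^\top w_i$ form $Dv_{i,a}$, and the leading $p\times p$ block
of $M$ is $DG^{(a)}D$. In the formula
\begin{equation}\label{eq:dual}
\|v\|_{M^{-1}}^2=\max_\theta\big(2v^\top\theta-\theta^\top M\theta\big),
\end{equation}
restrict $\theta$ to the first $p$ coordinates. We obtain
\begin{equation}\label{eq:local}
\sum_i\|v_{i,a}\|_{(G^{(a)})^{-1}}^2\le28e^3\Lambda\frac pk\sum_{0\le t<\ell}u_{a+t}^2 .
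\end{equation}

\emph{Summing over intervals.} In $\sum_aG^{(a)}$, the terms $\omega D^{-2}$ contribute
at most $I$. The coefficient of $Q_t$ is
$\sum_{a\le t}\rho^{2(t-a)}\le(1-e^{-2})^{-1}<1.2$. For $t\ge k$ we have $t-a\ge k/2$
for every $a$, so this coefficient is at most $1.2\rho^k\le1.2\kappa^{-2}$. The terms
with $t\ge k$ thus contribute at most $1.2I$, and $\sum_aG^{(a)}\preceq3G$. By
\eqref{eq:dual}, and because a maximum of a sum is at most the sum of the maxima,
\[
\Big\|\sum_av_{i,a}\Big\|_{G^{-1}}^2\le3\sum_a\|v_{i,a}\|_{(G^{(a)})^{-1}}^2 .
\]
Together with \eqref{eq:local}, this gives
$\sum_i\|X_i^\top u\|_{G^{-1}}^2\le84e^3\Lambda(p/k)\|u\|^2$.

Reversing every $z_i\in\R^n$ reverses both the rows and the columns of $X_i$. So the
same bound holds for $u$ supported on $t>(k-1)/2$. Splitting a general $u$ into these
two parts costs a factor $2$, and $168e^3<3400$.
\end{proof}

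\subsection{Proof to the Corollaries and Remark 2}\label{app:cor}

\begin{proof}[Proof to Corollary~\ref{cor:one}]
By telescoping along diagonals, $G_n-ZG_nZ^\top$ agrees with
$x_1x_1^\top-(Zx_n)(Zx_n)^\top$ outside its first row and column. So $G_n$ is
$4$-structured, and its representation is determined by $x_1$, $x_n$ and $G_ne_0$. The
vector $G_ne_0$ is updated by one convolution every $p$ rounds. Apply
Lemma~\ref{lem:online} with $\alpha=4$ to each of the $\lceil T/p\rceil$ epochs.
\end{proof}

\begin{proof}[Proof to Corollary~\ref{cor:orders}]
For each power of two $P<2T$ we define a forecaster. It keeps one copy of
Algorithm~\ref{alg} for each order $q\in\{1,2,4,\dots,P\}$, with $\epsilon=1$ and
$\lambda_q=q/(2P)$. A series of length $\ell$ is sent to the copy of order
$q=\min\{P,2^{\lceil\log_2\ell\rceil}\}$. Since $\ell>q/2$, the forecaster uses
$T\log^{O(1)}(4T)$ operations.

Windows vanish beyond their first $T$ coordinates, so we may assume $p\le T$. Take
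$P\in[p,2p)$ and pad $\theta$ with zeros. If $q<P$, the windows sent to copy $q$ vanish
beyond their first $q$ coordinates, so truncating $\theta$ does not change its
predictions there. Summing Theorem~\ref{thm:main} over the copies bounds the excess
loss of this forecaster over $\theta$ by
\[
\sum_q\Big(\lambda_q\|\theta\|^2+2q\log(1+T/\lambda_q)\Big)
\le\|\theta\|^2+8p\log(1+4T^2).
\]
As in \cite{sf}, we now mix over orders. Clip all predictions to $[-1,1]$, which does
not increase any loss, and combine the forecasters by exponential weights. The square
loss on $[-1,1]$ is $\frac18$-exp-concave, so this adds at most $8\log(2+\log_2T)$ to
the regret \cite[Section 3.3]{cbl}.
\end{proof}

\begin{proof}[Proof to Corollary~\ref{cor:quantile}]
Put $\Lambda=p\log(1+T/\lambda)$ and $\sigma=\sqrt{T/\Lambda}$. Let $g_t\in[-1,1]$ be
the revealed subgradient, and give Algorithm~\ref{alg} the label $y_t=-\sigma g_t$.
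With $u_t=x_t^\top\theta$,
\[
(y_t-\hat y_t)^2-(y_t-u_t)^2=\hat y_t^2-u_t^2+2\sigma g_t(\hat y_t-u_t).
\]
Convexity and Theorem~\ref{thm:main} with $Y=\sigma$ give
\[
\sum_t\big(\ell_t(\hat y_t)-\ell_t(u_t)\big)
\le\frac{\lambda\|\theta\|^2+\sum_tu_t^2+2\sigma^2\Lambda}{2\sigma}
\le\frac T\sigma+\sigma\Lambda=2\sqrt{T\Lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof to Remark 2]
Apply Lemma~\ref{lem:halve} with $\nu/2$ and $2\kappa$ in place of $\nu$ and $\kappa$,
adjusting $K$ and $m$ accordingly. Round its output so finely that the Gram matrix
moves by at most $\eta\nu/2$. Then \eqref{eq:halve} and \eqref{eq:sandwich} hold as
before.

After each series, round $\mu$ so finely that $\|\theta-\mu\|_{\hG}^2$ moves by at most
$1/T$ for all $\theta$ with $\|\theta\|^2\le T/\lambda$. This ball contains $0$ and the
minimizer of $F_n$. For $\theta$ in this ball, the right sides of \eqref{eq:potential}
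increase by at most $1$. The first inequality there, at $\theta=0$, gives
$\|\mu\|^2\le2(T+1)/\lambda$. The bound $\hG\preceq G_n$ shows that every stored entry
has magnitude at most $\sqrt{\lambda+T}$. Hence $O(L)$ bits per number suffice for both
roundings.
\end{proof}

\end{document}
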